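# Efficient Interquantile Shrinkage and Variable Selection in Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fused adaptive lasso finds the quantile slopes that vanish or coincide at finitely many levels, and it matches an oracle that minimizes the summed check loss. That oracle is inefficient, and can be worse than no shrinkage. For a random sample with a fixed number of predictors and regular conditional densities, we construct an estimator that finds the same structure and never has a larger asymptotic covariance. With bounded predictors, the method also treats a whole interval of levels on which the linear model holds. There each slope may be constant on finitely many unknown regions, provided it varies at least polynomially elsewhere, and the coefficient curves may have finitely many unknown kinks. The regions are located consistently, and the estimated process has a Gaussian limit away from the kinks. For bounded predictors and nondegenerate kinks, the limiting covariance is the semiparametric information bound of the model in which the structure is known, apart from region endpoints that lie at kinks. The variance can be smaller than that of the fused adaptive lasso by an arbitrarily large factor, whatever levels in the interval the lasso uses.

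*Keywords:* Fused adaptive lasso; Information bound; Oracle; Quantile regression process; Variable selection

## 1. Introduction

In quantile regression (Koenker and Bassett, 1978), a predictor may have a constant effect, or no effect, over part of the response distribution. Jiang, Wang and Bondell (2013) proposed to detect constant effects by a fused penalty. Jiang, Bondell and Wang (2014), hereafter JBW, added variable selection and introduced the fused adaptive lasso (FAL) and the fused adaptive sup-norm (FAS). Their main theorem concerns a fixed number $K$ of levels. It states that FAL recovers the zero slopes and the ties between neighboring levels, and has the limit law of an oracle that minimizes the summed check loss under the true restrictions.

This leaves two questions. The first is whether that oracle uses the restrictions well. It does not: in the Cauchy example of Section 3 its variance at the median exceeds that of ordinary median regression by a third. The second is whether the grid can be dispensed with. A region of constancy is an interval, and a slope that leaves it continuously is not separated from its constant value.

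Efficiency has been studied when the structure is given. Chamberlain (1987) derived the bound for finitely many conditional moment restrictions, and Newey and Powell (1990) treated a single quantile. For a slope common to all levels, Zou and Yuan (2008) proposed composite quantile regression, and Zhao and Xiao (2014) found optimal combinations of levels. Firpo et al. (2022) imposed prescribed restrictions across levels by the generalized method of moments. The closest work is Chen et al. (2017), on the unrestricted model. They attain the bound for a fixed number of levels and identify the variational problem that governs a continuum of levels. They do not select or impose restrictions.

Selection has been studied without efficiency. Park, He and Zhou (2017) penalize differences across levels in high dimensions. Zheng, Peng and He (2015) and Jacobson, Ham and Sherwood (2026) select predictors uniformly over a range of levels. Their oracles are again check-loss estimators, and they do not exploit regions of constancy.

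We obtain selection and efficiency together, for a fixed number of predictors and a random design.

- For finitely many levels, under the random-design version of the conditions of JBW, our estimator has their selection property and a covariance no larger than theirs.
- For an interval of levels, with bounded predictors and the regularity conditions of Section 2.1, it finds the regions of constancy and estimates the whole coefficient process. Kinks are allowed, although they make the conditional density discontinuous.
- For bounded predictors and nondegenerate kinks, its covariance equals the information bound of the oracle model defined in Section 2.2. Thus no regular estimator in that model improves on it.

The construction uses familiar tools: Chamberlain's optimal instruments, a one-step update with sample splitting (Schick, 1986), and the density estimate of Hendricks and Koenker (1992). The work lies in finding the bound under regional restrictions and kinks, and in attaining it when both are unknown.

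Section 2 gives the bound, the estimator and the main theorem. Section 3 compares the estimator with FAL and FAS, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2. Proposed Method

### 2.1. Model Setup

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X\in\mathbb R^p$ and $p$ is fixed. Put $Z=(1,X^T)^T$ and $d=p+1$. Let $F(\cdot\mid z)$ and $f(\cdot\mid z)$ be the conditional distribution function and density of $Y$. The model is

$$F\{z^T\theta(\tau)\mid z\}=\tau,\qquad \tau\in\mathcal T, \tag{1}$$

with $\theta=(\theta_0,\dots,\theta_p)^T=(\alpha,\beta_1,\dots,\beta_p)^T$. We consider two cases.

- **Case F:** $\mathcal T$ is a finite subset of $(0,1)$, as in JBW.
- **Case I:** $\mathcal T=[a,b]$ with $0<a<b<1$.

Write $f_\tau(z)=f\{z^T\theta(\tau)\mid z\}$ and $U=F(Y\mid Z)$, so that $U$ is uniform and independent of $Z$. The Euclidean norm is $|\cdot|$, the empirical measure is $\mathbb P_n$, and $\mathbb G_n=n^{1/2}(\mathbb P_n-P)$.

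In Case I, a *plateau* of $\beta_l$ is a maximal interval of positive length on which $\beta_l$ is constant. It is *null* if the constant is zero. The *true restrictions* are as follows. In Case F they are the zero slopes and the ties of slopes at neighboring levels. In Case I they are constancy on each plateau and vanishing on each null plateau.

Model (1) and the conditions below hold for all $z$ in a set of probability one, with constants that do not depend on $z$.

**(A1)** $E|X|^2<\infty$ and $E(ZZ^T)$ is positive definite. In Case I, $X$ is bounded.

**(A2)** $f(y\mid z)\le\bar f$ for all $y$. For some $\eta>0$, $f(y\mid z)\ge\underline f>0$ on the set $N(z)$ of points at distance less than $\eta$ from $\{z^T\theta(\tau):\tau\in\mathcal T\}$.

**(A3)** There is a finite set $\mathcal D$, empty in Case F and contained in $(a,b)$ in Case I, such that $f(\cdot\mid z)$ is absolutely continuous on each component of $N(z)\setminus\{z^T\theta(\tau):\tau\in\mathcal D\}$. Moreover, $\int_{N(z)}\{\partial_yf(y\mid z)\}^2dy\le L$.

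**(A4)** (Case I only.) Each $\beta_l$ has finitely many plateaus. There are $c_0,\gamma>0$ such that the oscillation of $\beta_l$ on any interval of length $\ell$ that avoids the interiors of its plateaus is at least $c_0\ell^\gamma$.

In Case F, (A2) and (A3) follow from the density condition of JBW, which asks for a bounded derivative and a lower bound at the quantiles. Condition (A4) holds when the slopes are analytic on each of finitely many closed intervals covering $\mathcal T$. Its constants need not be known.

In Case I, $\theta$ is Lipschitz and $z^T\theta'(\tau)=1/f_\tau(z)$ on $\mathcal T_0=\mathcal T\setminus\mathcal D$. We take $\mathcal D$ to be the set of discontinuities of $\theta'$, and call its elements *kinks*. In Case F, $\mathcal T_0=\mathcal T$.

**Example 1.** Let $X$ be uniform on $[0,1]$, let $\xi$ be an independent standard logistic variable, and let $Y=\xi+X(1+\xi_+^q)$, where $\xi_+=\max(\xi,0)$. Take $a<1/2<b$. The slope has the plateau $[a,1/2]$. Conditions (A1)–(A4) hold with no kink if $q=2$, and with a kink at $1/2$ if $q=1$.

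### 2.2. Efficient Oracle

Call the components of $(0,1)\setminus\mathcal T$ *gaps*. For a continuous $h:\mathcal T_0\to\mathbb R^d$, define

$$u_h(\tau,z)=f_\tau(z)\,z^Th(\tau),\qquad \tau\in\mathcal T_0 .$$

Set $u_h(0,z)=u_h(1,z)=0$ and extend $u_h$ linearly over the gaps. To first order, moving $\theta$ to $\theta+\epsilon h$ lowers the distribution function at the old $\tau$th quantile by $\epsilon u_h(\tau,z)$.

Let $\mathcal H$ consist of those $h$ for which $u_h(\cdot,z)$ extends to an absolutely continuous function on $[0,1]$ for almost every $z$, and

$$\|h\|^2=E\int_0^1\dot u_h(\tau,Z)^2\,d\tau<\infty. \tag{2}$$

The dot denotes differentiation in $\tau$. Put $S_h=-\dot u_h(U,Z)$, so that $ES_h=0$ and $ES_h^2=\|h\|^2$. This form of the score appears in Chen et al. (2017). Let $\mathcal H_0$ be the subspace of those $h$ whose slope coordinates obey the true restrictions on $\mathcal T_0$.

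The same definitions apply with a finite grid $G=\{t_1<\dots<t_m\}\subset\mathcal T_0$ in place of $\mathcal T$. We then write $\|h\|_G$ and $S_h^G$, and identify a function on $G$ with its stacked vector of values. Define

- $\Lambda=(t_j\wedge t_k-t_jt_k)_{j,k\le m}$;
- $D(z)$, the $m\times md$ block diagonal matrix with blocks $f_{t_k}(z)z^T$;
- $\psi(\vartheta)$, the vector with entries $t_k-I(Y\le Z^T\vartheta_k)$.

With $t_0=0$, $t_{m+1}=1$ and $u_0=u_{m+1}=0$, one has $u^T\Lambda^{-1}u=\sum_{k=1}^{m+1}(u_k-u_{k-1})^2/(t_k-t_{k-1})$. Therefore

$$\|h\|_G^2=h^TJh,\qquad J=E(D^T\Lambda^{-1}D),\qquad S_h^G=h^TD^T\Lambda^{-1}\psi(\theta_G), \tag{3}$$

where $\theta_G$ is the restriction of $\theta$ to $G$.

The *oracle model* $\mathcal P_0$ consists of the laws that satisfy (1) and (A1)–(A3), with any constants and kinks, and whose slopes obey the true restrictions. There is one exception: a plateau endpoint that lies at a kink may be displaced.

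A kink with one-sided derivatives $w_-$ and $w_+$ is *nondegenerate* if

$$\frac{Z^Th_-}{Z^Tw_-}=\frac{Z^Th_+}{Z^Tw_+}\ \text{ almost surely} \tag{4}$$

only when $(h_-,h_+)$ is a multiple of $(w_-,w_+)$. Suppose that $X$ has a density. Then (4) gives an identity between products of linear forms, so a kink is nondegenerate whenever $w_-$ and $w_+$ are not proportional. This includes every kink at which the derivative of a slope jumps between zero and a nonzero value.

**Proposition 1.** *Assume (1) and (A1)–(A3), and in Case I also (A4).*

*(i) The space $\mathcal H_0$ is a Hilbert space. For $\tau\in\mathcal T_0$ and $0\le l\le p$ there is a unique $R_{\tau,l}\in\mathcal H_0$ with $\langle R_{\tau,l},h\rangle=h_l(\tau)$ for all $h\in\mathcal H_0$. Define*

$$\phi(\tau)=(S_{R_{\tau,0}},\dots,S_{R_{\tau,p}})^T,\qquad \Sigma(s,t)=E\{\phi(s)\phi(t)^T\}.$$

*Then, for every $w\in\mathbb R^d$,*

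$$w^T\Sigma(\tau,\tau)w=\sup\big[\{w^Th(\tau)\}^2:\ h\in\mathcal H_0,\ \|h\|\le1\big]. \tag{5}$$

*(ii) Suppose also that $X$ is bounded and every kink is nondegenerate. Then $\phi(\tau)$ is the efficient influence function for $\theta(\tau)$ relative to a linear tangent set of $\mathcal P_0$. Consequently, at any finite collection of levels in $\mathcal T_0$, the limit law of every estimator that is regular in $\mathcal P_0$ is a convolution of $N(0,\Sigma)$ with another law. For every subconvex loss, no estimator has local asymptotic minimax risk below the risk of $N(0,\Sigma)$.*

### 2.3. Efficient Fused Estimator

Let $\tilde\theta(\tau)$ be the ordinary regression quantile. Put $\lambda_n=n^{-1/2}\log n$ and $\delta=n^{-1/4}$.

**Step 1 (grid).** In Case F take $G=\mathcal T$. In Case I choose $m\to\infty$ with $\log m=o(\log n)$, and put $\Delta=(b-a)/(m-1)$. Take $t_1=a$, $t_m=b$ and $t_k=a+(k-1+\omega)\Delta$ for $1<k<m$. Here $\omega$ is uniform on $[-1/4,1/4]$ and independent of the data. The random shift keeps the grid away from the unknown kinks. The intervals $[t_k,t_{k+1}]$ are called *cells*.

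**Step 2 (selection).** In Case F, set a slope to zero if its value under $\tilde\theta$ is at most $\lambda_n$ in absolute value. Tie two neighboring slopes if their values differ by at most $\lambda_n$.

In Case I, call a cell *fused* for $l$ if the oscillation of $\tilde\beta_l$ over that cell and its neighbors is at most $\lambda_n$. An *estimated plateau* is a maximal run of fused cells. It is declared null if $|\tilde\beta_l|\le\lambda_n$ at its left endpoint.

In either case, let $\hat V\subset\mathbb R^{md}$ be the space of functions on $G$ that obey the selected restrictions.

**Step 3 (weights).** Split the sample into halves. From each half compute the regression quantiles $\check\theta$ and the following estimates $\check f_k$ of $f_{t_k}$.

In Case I, put

$$\check f_k(z)=\frac{\delta_k}{z^T\{\check\theta(t_k+\delta_k)-\check\theta(t_k)\}},$$

where $\delta_k=\delta$ for $k<m$ and $\delta_m=-\delta$.

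In Case F, partition $\mathbb R^p$ into cubes of side $n^{-1/(4p)}$. For $|z|\le\log n$, let $\check f_k(z)$ be the average of $I\{|Y_i-Z_i^T\check\theta(t_k)|\le\delta\}/(2\delta)$ over the observations of that half lying in the cube that contains $x$. For $|z|>\log n$, put $\check f_k(z)=0$.

Undefined ratios and empty averages are set to zero.

**Step 4 (refitting).** For observation $i$, let $\check\theta^{(i)}$ and $\check D_i$ be the versions of $\theta_G$ and $D(Z_i)$ estimated from the other half. Define

$$\hat\theta_G=\arg\min_{\vartheta\in\hat V}\sum_{i=1}^n e_i(\vartheta)^T\Lambda^{-1}e_i(\vartheta),\qquad e_i(\vartheta)=\psi_i(\check\theta^{(i)})-\check D_i(\vartheta-\check\theta^{(i)}). \tag{6}$$

In Case F the estimator is $\hat\theta=\hat\theta_G$.

**Step 5 (Case I).** Let $\Pi$ denote linear interpolation from $G$. On cells fused for $l$, put $\hat\theta_l=(\Pi\hat\theta_G)_l$. On all other cells, and everywhere for the intercept, put

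$$\hat\theta_l=(\Pi\hat\theta_G)_l+\tilde\theta_l-(\Pi\tilde\theta)_l .$$

The last two terms remove the interpolation bias, so the grid may be coarse.

For a subspace $V$ with orthonormal basis matrix $A$, write

$$\Sigma_V=A(A^TJA)^{-1}A^T,\qquad \hat\Sigma_V=A(A^T\hat JA)^{-1}A^T,\qquad \hat J=n^{-1}\sum_i\check D_i^T\Lambda^{-1}\check D_i .$$

Let $\hat\Sigma(s,t)$ be the $(s,t)$ block of $\hat\Sigma_{\hat V}$, interpolated linearly in each argument in Case I.

**Theorem 1.** *Assume (1) and (A1)–(A3), and in Case I also (A4). Then the following hold.*

*(i) Consistency in selection. With probability tending to one:*

- *in Case F, $\hat\theta$ has exactly the zero slopes and neighboring ties of $\theta$;*
- *in Case I, the estimated and true plateaus of each slope correspond one to one. Each estimated plateau lies inside its partner, has endpoints within $3\Delta$ of those of its partner, and is declared null exactly when its partner is null. On it, $\hat\beta_l$ is constant, and is zero if the plateau is null.*

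*(ii) Asymptotic normality. For every $\tau\in\mathcal T_0$,*

$$n^{1/2}\{\hat\theta(\tau)-\theta(\tau)\}=\mathbb G_n\phi(\tau)+o_p(1).$$

*For every compact $\mathcal K\subset\mathcal T_0$, the process $n^{1/2}(\hat\theta-\theta)$ converges weakly in $\ell^\infty(\mathcal K)^d$ to a centered Gaussian process with covariance $\Sigma$. Also, $\hat\Sigma(s,t)\to\Sigma(s,t)$ in probability for $s,t\in\mathcal T_0$.*

*(iii) Efficiency. If $X$ is bounded and every kink is nondegenerate, then $\hat\theta$ is regular along the paths used in Proposition 1(ii), and its limit law attains the bound given there.*

When there are no kinks, one may take $\mathcal K=\mathcal T$. In that case, for bounded $X$, ignorance of the structure costs nothing to first order, even relative to the best regular estimator that knows it.

### 2.4. Computation

The estimator requires regression quantiles for the sample and its halves, followed by one least squares problem with linear equality constraints. Since $\Lambda^{-1}$ is tridiagonal, $\hat J$ is block tridiagonal and can be formed in $O(nmd^2)$ operations. The same matrix supplies the standard errors.

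## 3. Efficiency Study

Fix levels $G=\{\tau_1<\dots<\tau_K\}\subset\mathcal T_0$ and a subspace $V\subset\mathbb R^{Kd}$ containing $\theta_G$, with orthonormal basis matrix $A$. Let $\Omega$ be block diagonal with blocks $E\{f_{\tau_k}(Z)ZZ^T\}$. By the usual convexity argument (Pollard, 1991), the minimizer of the summed check loss over $V$ has influence function

$$\varphi=B\{\psi(\theta_G)\otimes Z\},\qquad B=A(A^T\Omega A)^{-1}A^T .$$

Its asymptotic covariance is

$$\Sigma^\circ=B\{\Lambda\otimes E(ZZ^T)\}B. \tag{7}$$

The oracles of FAL and FAS are of this form, and so is unpenalized regression, for which $V=\mathbb R^{Kd}$.

**Remark 1.** The covariance printed in Propositions 1 and 2 of JBW retains only the diagonal of $\Lambda$. The other entries are needed, since without them regression quantiles at different levels would be asymptotically independent. Our comparisons use (7).

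**Theorem 2.** *Assume the conditions of Theorem 1.*

*(i) Suppose that the restriction to $G$ of every $h\in\mathcal H_0$ belongs to $V$. Then, with $\phi$ and $\Sigma$ stacked over $G$,*

$$\Sigma^\circ-\Sigma=\operatorname{cov}(\varphi-\phi)\succeq0 .$$

*The hypothesis always holds for unpenalized regression. For FAL and FAS it holds if $\mathcal T=G$, and it holds in Case I if the zeros and ties on $G$ all come from plateaus.*

*(ii) For every $[a,b]\subset(0,1)$ and every $M$, there is a location model satisfying the conditions of Case I, without kinks, with the following property. For every $K$ and every choice of levels in $[a,b]$, the asymptotic variance of the FAL slope is at least $M$ times that of our estimator.*

Two examples give the size of the gain in closed form.

**Example 2.** Let $Y=X\beta+e$, where $\beta\ne0$, $X$ is a bounded scalar, and $e$ is independent of $X$. Then $f_\tau$ does not depend on $z$. The asymptotic variances of the FAL slope and of ours are

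$$\frac{\sum_{j,k}\Lambda_{jk}}{(\sum_kf_{\tau_k})^2\operatorname{var}X}\qquad\text{and}\qquad\frac1{\mathcal I\operatorname{var}X}. \tag{8}$$

Here $\mathcal I$ is the integral of the squared derivative of $\tau\mapsto f_\tau$, extended linearly over the gaps with value zero at 0 and 1. For finitely many levels this is the optimal combination of Zhao and Xiao (2014). Table 1 evaluates (8) for Cauchy errors, where $f_\tau=\pi^{-1}\sin^2(\pi\tau)$.

*Table 1: Asymptotic variance of the slope at the median, multiplied by $\operatorname{var}X$, for Cauchy errors.*

| Median regression | FAL, nine deciles | Proposed, nine deciles | Proposed, $[0.1,0.9]$ |
|---|---|---|---|
| 2.47 | 3.26 | 2.07 | 2.02 |

**Example 3.** Return to Example 1 with $q=1$. At levels above $1/2$, the FAL oracle is ordinary quantile regression. Put $w=(1,1)^T$ and $Q=E\{ZZ^T/(1+X)^2\}$, so that $w^TQw=1$. Theorem 2(i), applied with $\mathcal T=\{\tau\}$, shows that the covariance of that oracle is at least $Q^{-1}/\{\tau(1-\tau)\}$.

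To find our covariance, write $\tau(1-\tau)h(\tau)=g(\tau)w+g_\perp(\tau)$ for $\tau>1/2$, where $w^TQg_\perp=0$. Then $u_h=g+z^Tg_\perp/(1+x)$. Nondegeneracy of the kink forces $g_\perp(1/2+)=0$ and makes $u_h$ free of $z$ on $[0,1/2]$. Thus (2) splits into the Brownian bridge norm for $g$ on $[0,1]$ and that for $g_\perp$ on $[1/2,1]$. By (5),

$$\Sigma(\tau,\tau)=\frac1{\tau(1-\tau)}\Big\{ww^T+\frac{2\tau-1}{\tau}\,(Q^{-1}-ww^T)\Big\},\qquad 1/2<\tau\le b .$$

At $\tau=0.6$, our slope variance is at most 36% of that of FAL. The gain therefore reaches levels at which nothing is fused. On the plateau the slope entry of $\Sigma$ is zero. This reflects the infinite information in a density jump (compare Chernozhukov and Hong, 2004).

## 4. Conclusion and Discussion

Recovering the structure across quantiles and using it fully are separate tasks. The estimator (6) does both, for finitely many levels or for an interval, under the conditions of Theorem 1.

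Several limitations remain. The design is random and $p$ is fixed. Case I needs the linear model on the whole interval, which is more than JBW assume. Plateau endpoints are located only to within $3\Delta$, and we claim no optimality for them. The limit law holds at degenerate kinks, but the lower bound is not proved there. As with other consistent selectors, the approximation is not uniform over structures (Leeb and Pötscher, 2008). Finally, all comparisons are asymptotic, and finite-sample tuning is not studied.

## Appendix

The constants $c,C>0$ may change from line to line. In Case I, (A2) and (A3) give $\int_a^b\dot f_\tau(z)^2d\tau\le C$. Hence $f_\tau(z)$, $1/f_\tau(z)$ and $\theta'(\tau)$ have square-integrable derivatives on each component of $\mathcal T_0$. They are therefore Hölder continuous of order $1/2$ there, uniformly in $z$.

In Case I, the grid comes within $n^{-1/8}$ of a kink with probability $O(mn^{-1/8})=o(1)$. We argue along an arbitrary deterministic sequence of grids for which this does not happen. Convergence along every such sequence is uniform over these grids, so the conclusions extend to the random grid by conditioning.

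**Lemma 1.** *We have $\sup_{\mathcal T}|\tilde\theta-\theta|=O_p(n^{-1/2})$. In Case I, for every compact $\mathcal K\subset\mathcal T_0$,*

$$\sup_{\mathcal K}|(\tilde\theta-\theta)-\Pi(\tilde\theta-\theta)|=o_p(n^{-1/2}).$$

*Proof.* Put $g_{\tau,\vartheta}=Z\{\tau-I(Y\le Z^T\vartheta)\}$ and $\mu(\vartheta)=E\{ZF(Z^T\vartheta\mid Z)\}$. Almost surely no fitted hyperplane contains more than $d$ observations. The subgradient condition therefore gives

$$|\mathbb P_ng_{\tau,\tilde\theta(\tau)}|\le d\max_i|Z_i|/n=o_p(n^{-1/2}).$$

Hence, uniformly in $\tau$,

$$n^{1/2}[\mu\{\tilde\theta(\tau)\}-\mu\{\theta(\tau)\}]=\mathbb G_ng_{\tau,\tilde\theta(\tau)}+o_p(1). \tag{9}$$

The functions $g_{\tau,\vartheta}$ form a class of VC type with a square-integrable envelope. The class is therefore Donsker, and the right side of (9) is uniformly $O_p(1)$. For $v=\vartheta-\theta(\tau)$, (A1) and (A2) give

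$$v^T[\mu(\vartheta)-\mu\{\theta(\tau)\}]\ge\underline f\,E\{|Z^Tv|\min(|Z^Tv|,\eta)\}\ge c|v|\min(|v|,1).$$

This proves the first claim.

On a slight enlargement of $\mathcal K$, expand $\mu$ in (9) and use the equicontinuity of $\mathbb G_n$. Uniformly in $\tau$, we obtain

$$n^{1/2}\{\tilde\theta(\tau)-\theta(\tau)\}=[E\{f_\tau(Z)ZZ^T\}]^{-1}\mathbb G_ng_{\tau,\theta(\tau)}+o_p(1).$$

The right side is asymptotically equicontinuous in $\tau$, and $\Delta\to0$. The second claim follows. ∎

**Lemma 2.** *(a) For $h\in\mathcal H$ and $t\in\mathcal T_0$, we have $|h(t)|\le C\|h\|$. In Case I, $|h(t)-h(s)|\le C|t-s|^{1/2}\|h\|$ whenever $s$ and $t$ lie in one component of $\mathcal T_0$. The same bounds hold for functions on $G$, with $\|h\|_G$ in place of $\|h\|$ and with $C$ independent of $G$.*

*(b) In Case I, let $h_n\in\mathcal H$ converge to $h$ uniformly on compact subsets of $\mathcal T_0$, with $\liminf\|h_n\|<\infty$. Then $h\in\mathcal H$ and $\|h\|\le\liminf\|h_n\|$. The same holds for functions $h_n$ on the grids, with $\Pi h_n$ and $\|h_n\|_G$ in place of $h_n$ and $\|h_n\|$.*

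*Proof.* (a) Put $\mathcal E(z)=\int\dot u_h(\tau,z)^2d\tau$. Then

$$|u_h(t,z)|\le\mathcal E(z)^{1/2},\qquad |u_h(t,z)-u_h(s,z)|\le|t-s|^{1/2}\mathcal E(z)^{1/2}.$$

Now $z^Th=u_h/f_\tau$, and $1/f_\tau$ is bounded and Hölder continuous. Thus $|z^Th(t)|\le C\mathcal E(z)^{1/2}$ and $|z^T\{h(t)-h(s)\}|\le C|t-s|^{1/2}\mathcal E(z)^{1/2}$. Square, take expectations, and use (A1).

(b) For each $z$, $u_{h_n}(\cdot,z)\to u_h(\cdot,z)$ pointwise off $\mathcal D$. For grids this uses the continuity of $f_\tau(z)$ on $\mathcal T_0$. By Fatou's lemma, $\liminf\int\dot u_{h_n}^2<\infty$ for almost every $z$. For such $z$, a subsequence attaining the lower limit has a further subsequence that converges weakly in the Sobolev space $H^1[0,1]$, and hence uniformly. Its limit is an absolutely continuous extension of $u_h(\cdot,z)$, and $\int\dot u_h^2\le\liminf\int\dot u_{h_n}^2$. Apply Fatou's lemma again. ∎

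**Proof of Proposition 1.** (i) In Case F the space is finite-dimensional. In Case I, a Cauchy sequence converges uniformly by Lemma 2(a). Applying Lemma 2(b) to differences shows that it converges in norm. The restrictions pass to the limit, so $\mathcal H_0$ is complete. Evaluations are bounded by Lemma 2(a), and the Riesz theorem gives $R_{\tau,l}$ and (5).

(ii) We construct paths in $\mathcal P_0$ and compute their scores.

*A dense set of directions.* Let $r$ be a smooth function supported in small neighborhoods of the kinks. These neighborhoods lie inside $(a,b)$ and contain no plateau endpoint other than the kink itself. Take $r=0$ if there are no kinks, and in Case F read $r\theta'$ as zero.

Let $v:[0,1]\to\mathbb R^d$ be smooth and obey the true restrictions on $\mathcal T$. Suppose that $v$ vanishes near the kinks and at distance more than $\underline f\eta/2$ from $\mathcal T$. Since $u_{r\theta'}=r$, and $\beta_l'=0$ on its plateaus, $v+r\theta'$ belongs to $\mathcal H_0$.

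These functions are dense in $\mathcal H_0$. This is immediate in Case F. In Case I, take $h\in\mathcal H_0$. Because $z^Th=u_h/f_\tau$, the function $h$ is $H^1$ on each component of $\mathcal T_0$. Continuity of $u_h$ at a kink is exactly (4). By nondegeneracy we can choose $r$ so that $h-r\theta'$ has one-sided limits zero at every kink.

For each coordinate of $h-r\theta'$, cut $[a,b]$ at the kinks and at the plateau endpoints for that coordinate. On each piece outside the plateaus, approximate the derivative in $L^2$ by a smooth, compactly supported function with the same integral. Keep the values at the cut points, and extend smoothly beyond $[a,b]$. This gives functions $v$ of the required kind that converge to $h-r\theta'$ in $H^1[a,b]$. They also converge in $\|\cdot\|$, since $Z$ and $f_\tau$ are bounded and $\int\dot f_\tau^2\le C$.

*The paths.* Let $\mathcal N$ be the space of square-integrable functions $s(U,Z)$ that vanish for $U\in\mathcal T$ and, given $Z$, integrate to zero over each gap. Since $\dot u_h$ is constant in $\tau$ on each gap, $\mathcal N$ is orthogonal to every $S_h$. Choose $s_0\in\mathcal N$ bounded, smooth in $\tau$ with bounded derivative, and compactly supported in the gaps. Such functions are dense in $\mathcal N$. Put $s=s_0-r'$.

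Suppress $z$ in $F$ and $f$, and define

$$g(y)=z^Tv\{F(y)\},\qquad T_\epsilon(y)=y+\epsilon g(y).$$

Both $g$ and $g'$ are uniformly bounded, so $T_\epsilon$ is an increasing bijection for small $|\epsilon|$. It is the identity outside $N(z)$ and near the jumps of $f$ in $N(z)$.

Under $P_\epsilon$, keep the law of $Z$ and put $Y=T_\epsilon(Y')$, where $Y'$ has conditional density $f\{1+\epsilon s(F,z)\}$. For $t\in\mathcal T$, the distribution function of $Y'$ at $z^T\theta(t)$ equals $t-\epsilon r(t)$. Hence $P_\epsilon$ satisfies (1) with

$$\theta_\epsilon\{t-\epsilon r(t)\}=\theta(t)+\epsilon v(t). \tag{10}$$

Its conditional density satisfies

$$f_\epsilon\circ T_\epsilon=f\,\frac{1+\epsilon s}{1+\epsilon g'},$$

so (A2) and (A3) persist with other constants. By (10), the restrictions persist too, and only plateau endpoints at kinks move. Thus $P_\epsilon\in\mathcal P_0$. At each $\tau\in\mathcal T_0$, the derivative of $\theta_\epsilon(\tau)$ at $\epsilon=0$ is $h(\tau)$, where $h=v+r\theta'$.

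*The scores.* Uniformly in $z$,

$$\sqrt{f_\epsilon}=\Big[\sqrt f\,\big\{1+\tfrac\epsilon2(s-g')+O(\epsilon^2)\big\}\Big]\circ T_\epsilon^{-1}.$$

Near the support of $g$, $\sqrt f$ is absolutely continuous and its derivative is bounded in $L^2$, uniformly in $z$. Therefore

$$\sqrt f\circ T_\epsilon^{-1}-\sqrt f=-\int_0^\epsilon\Big\{\frac{g\,(\sqrt f)'}{1+tg'}\Big\}\circ T_t^{-1}\,dt .$$

Composition with $T_t^{-1}$ is uniformly bounded on $L^2(dy)$ and tends strongly to the identity as $t\to0$. Dominated convergence in $z$ now shows that the path is differentiable in quadratic mean. Its score is $s-(gf)'/f$.

In terms of $\tau=F(y)$, this score is $s_0-\partial_\tau(r+gf)$. The function $r+gf$ equals $u_h$ on $\mathcal T$ and vanishes at 0 and 1. The score is therefore $S_h+\nu$ for some $\nu\in\mathcal N$, and

$$E\{\phi(\tau)(S_h+\nu)\}=h(\tau).$$

So $\phi(\tau)$ is an influence function along these paths. The scores form a linear space. By varying $s_0$, and then using the density of the directions, we see that its closure contains $S_h$ for every $h\in\mathcal H_0$. In particular it contains the coordinates of $\phi(\tau)$, which is therefore the efficient influence function. The remaining assertions are the convolution and local asymptotic minimax theorems (van der Vaart, 1998, Theorems 25.20 and 25.21). ∎

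**Lemma 3.** *With probability tending to one, the following holds. In Case F, $\hat V=\mathcal H_0$. In Case I, every cell fused for $l$ lies in a plateau of $\beta_l$; every cell contained in a plateau is fused, except possibly the first and the last; and the null labels are correct.*

*Proof.* By Lemma 1 we may assume that $\sup|\tilde\theta-\theta|\le\lambda_n/2$. Case F follows, because the finitely many nonzero slopes and differences are fixed.

In Case I, a cell that lies in a plateau together with its neighbors is fused. Now take a cell contained in no plateau. The plateaus are finitely many disjoint closed intervals, so the cell contains a point outside all of them. For large $n$, this point belongs to an interval of length $\Delta/2$ that avoids their interiors. That interval is covered by the cell and its neighbors. By (A4), the oscillation of $\beta_l$ on it is at least $c_0(\Delta/2)^\gamma$. This exceeds $2\lambda_n$ for large $n$, because $\log m=o(\log n)$. The cell is therefore not fused.

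Finally, the nonzero plateau heights are fixed, so the labels are correct. ∎

Call a subspace *admissible* if it can occur as $\hat V$ on the event of Lemma 3. In Case I there are at most $4^N$ such subspaces for each $n$, where $N$ is the total number of plateaus. Each contains $\theta_G$ and the restriction to $G$ of every $h\in\mathcal H_0$.

**Lemma 4.** *Let $V$ be any deterministic sequence of admissible subspaces, and let $\hat\theta_G^V$ solve (6) over $V$. Then $|\hat\Sigma_V-\Sigma_V|=o_p(1)$ and*

$$\big|n^{1/2}(\hat\theta_G^V-\theta_G)-\Sigma_V\,\mathbb G_n\{D^T\Lambda^{-1}\psi(\theta_G)\}\big|=o_p(1).$$

*Proof.* Write $f_k=f_{t_k}$. For the estimates from one half, define

$$\varepsilon_n^2=\max_k\int|z|^2(\check f_k-f_k)^2\,dP_Z,\qquad \rho_n=\max_k|\check\theta(t_k)-\theta(t_k)|.$$

By Lemma 1, $\rho_n=O_p(n^{-1/2})$.

*The density estimates.* In Case I, no kink lies between $t_k$ and $t_k+\delta_k$. The difference quotient of $\check\theta$ thus differs from $\theta'(t_k)$ by $O(\delta^{1/2})+O_p(n^{-1/2}/\delta)$, uniformly in $k$. Since $z^T\theta'\ge1/\bar f$, we obtain $\varepsilon_n=O_p(n^{-1/8})$.

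In Case F we show that $\varepsilon_n=o_p(1)$. With probability tending to one, $\check f_k$ lies between two versions $\check f_k^\pm$. These use the true quantile, the windows $\delta\pm n^{-1/3}$, and the same divisor $2\delta$. Let $\bar f_{k,n}(z)$ be the average of the $f_k(Z_i)$ over the cube.

Given the predictors, and for $|z|\le\log n$, $\check f_k^\pm(z)$ has mean $\bar f_{k,n}(z)+o(1)$, uniformly. Its variance is at most $C/(\delta n_z)$, where $n_z>0$ is the number of observations in the cube. For a cube of probability $\pi_z$, we have $E\{I(n_z>0)/n_z\}\le C/(n\pi_z)$. There are $O(n^{1/4}\log^pn)$ relevant cubes. Hence the variance contributes $O(n^{-1/2}\log^{p+2}n)$ to the weighted integral.

Cubic partitioning estimates are $L^2$-consistent for every design distribution when the side tends to zero and $n$ times the volume tends to infinity (Györfi et al., 2002, Theorem 4.2). So $\bar f_{k,n}\to f_k$ in mean square. Both functions are bounded by $\bar f$, and $E|Z|^2<\infty$. The convergence therefore also holds with the weight $|z|^2$, and the region $|z|>\log n$ is negligible. This proves that $\varepsilon_n=o_p(1)$.

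*Linearization.* Call a quantity *negligible* if it is $o_p(m^{-j})$ for every fixed $j$. In Case F this just means $o_p(1)$. The following quantities are negligible:

$$\varepsilon_n,\qquad \zeta_n=\int|z|^2\min\{1,(|z|\rho_n)^{1/2}\}\,dP_Z,\qquad \chi_n=\max_{j,k}E\big|(\mathbb P_n'-P)f_jf_kZZ^T\big|.$$

Here $\mathbb P_n'$ is the empirical measure of the other half. In Case I they are all $O_p(n^{-1/8})$. In Case F use dominated convergence and the law of large numbers.

Condition on the half that produced $\check\theta$ and $\check f$. The conditional expectation of

$$\big|\mathbb P_n'\check f_j\check f_kZZ^T-E(f_jf_kZZ^T)\big|$$

is at most $C(\varepsilon_n+\varepsilon_n^2)+\chi_n$. The entries of $\Lambda^{-1}$ are $O(m)$, so $\hat J-J$ is negligible.

By (A2) and (A3),

$$|F\{z^T\theta(t_k)+y\mid z\}-t_k-f_k(z)y|\le C|y|\min(1,|y|^{1/2}).$$

This holds for all $y$ in Case F. In Case I it holds for $|y|\le n^{-1/4}$, which suffices because $Z$ is bounded. Consequently, the variable

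$$\check f_jZ\psi_k(\check\theta)-f_jZ\psi_k(\theta_G)$$

has conditional mean

$$-E(f_jf_kZZ^T)\{\check\theta(t_k)-\theta(t_k)\}+O\{\rho_n(\varepsilon_n+\zeta_n)\},$$

and conditional second moment $O(\varepsilon_n^2+\zeta_n)$.

Now $e_i(\theta_G)=\psi_i(\check\theta^{(i)})+\check D_i(\check\theta^{(i)}-\theta_G)$. After averaging, its second term cancels the leading term of the conditional mean above, up to $\rho_n$ times a negligible quantity. All these bounds are uniform in $j$ and $k$. Summing over $j$, $k$ and the two halves, and using the conditional Markov inequality, we find that

$$n^{-1/2}\sum_i\check D_i^T\Lambda^{-1}e_i(\theta_G)-\mathbb G_n\{D^T\Lambda^{-1}\psi(\theta_G)\} \tag{11}$$

is negligible.

By Lemma 2(a) and (3), the smallest eigenvalue of $J$ is at least $c/m$. Hence $|\Sigma_V|$ is at most a fixed power of $m$ times a constant, and $\hat\Sigma_V-\Sigma_V$ is negligible. The second term in (11) is $O_p(m^j)$ for some fixed $j$. Finally, $\theta_G\in V$, so

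$$\hat\theta_G^V-\theta_G=\hat\Sigma_V\,n^{-1}\sum_i\check D_i^T\Lambda^{-1}e_i(\theta_G).$$

The lemma follows. ∎

In Case I, let $R^V_{\tau,l}\in V$ represent the functional $h\mapsto(\Pi h)_l(\tau)$ in the inner product of $\|\cdot\|_G$. Put $\phi_l^V(\tau)=S^G_{R^V_{\tau,l}}$. By (3), $\phi^V$ is the linear interpolant of $\Sigma_VD^T\Lambda^{-1}\psi(\theta_G)$.

**Lemma 5.** *In Case I, let $V$ be any sequence of admissible subspaces. Then $\phi^V(\tau)\to\phi(\tau)$ in $L^2(P)$ for every $\tau\in\mathcal T_0$. The processes $\mathbb G_n\phi^V$ are tight in the space of continuous functions on any closed interval $\mathcal K\subset\mathcal T_0$.*

*Proof.* Write $R_n=R^V_{\tau,l}$ and $R=R_{\tau,l}$. Put

$$\sigma_n^2=\|R_n\|_G^2=(\Pi R_n)_l(\tau),\qquad \sigma^2=\|R\|^2=R_l(\tau).$$

Lemma 2(a) shows that $\sigma_n$ is bounded. It also shows that the functions $\Pi R_n$ are bounded and equicontinuous on compact subsets of $\mathcal T_0$.

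Take a subsequence along which $\sigma_n^2$ tends to its upper limit and $\Pi R_n$ converges locally uniformly to some $h$. The selected plateaus fill out the true ones, so $h$ obeys the true restrictions. By Lemma 2(b), $h\in\mathcal H_0$, and along this subsequence

$$\lim\sigma_n^2=\lim\{2(\Pi R_n)_l(\tau)-\|R_n\|_G^2\}\le2h_l(\tau)-\|h\|^2=2\langle R,h\rangle-\|h\|^2\le\sigma^2 .$$

Next, $u_R(\cdot,z)$ is absolutely continuous, including at the kinks. Hence $S_R^G$ is the conditional expectation of $S_R$ given $Z$ and the cell or gap containing $U$. It follows that $\|R\|_G\le\sigma$, and that $S_R^G\to S_R$ in $L^2(P)$ as the mesh tends to zero. The restriction of $R$ to $G$ belongs to $V$, so

$$E(S_{R_n}^G-S_R^G)^2=\sigma_n^2-2(\Pi R)_l(\tau)+\|R\|_G^2 .$$

The upper limit of the right side is at most $\sigma^2-2\sigma^2+\sigma^2=0$. This proves the first claim.

For large $n$, the cells meeting $\mathcal K$ contain no kink. For $s,t\in\mathcal K$, Lemma 2(a) then bounds the norm of the functional $h\mapsto(\Pi h)_l(s)-(\Pi h)_l(t)$ by $C|s-t|^{1/2}$. Thus $\xi=\phi_l^V(s)-\phi_l^V(t)$ satisfies $E\xi^2\le C|s-t|$. Also $|S_h^G|\le Cm\|h\|_G$, so $|\xi|\le Cm|s-t|^{1/2}$. Therefore

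$$E(\mathbb G_n\xi)^4\le3(E\xi^2)^2+n^{-1}E\xi^4\le C(1+m^2/n)|s-t|^2 .$$

Kolmogorov's criterion gives tightness. ∎

**Proof of Theorem 1.** In Case F, $\hat V=\mathcal H_0$ with probability tending to one. By (3), $\Sigma_{\mathcal H_0}D^T\Lambda^{-1}\psi(\theta_G)$ is the stacked vector $\phi$. Lemma 4 and the central limit theorem give (ii). For (i), the true restrictions are imposed exactly, and the other slopes and differences are estimated consistently.

In Case I, part (i) follows from Lemma 3 and Step 5, since cells have length at most $5\Delta/4$. For (ii), note that $\theta_l=(\Pi\theta_G)_l$ on every cell fused for $l$. Step 5 and Lemma 1 therefore give, uniformly on $\mathcal K$,

$$n^{1/2}(\hat\theta-\theta)=n^{1/2}\Pi(\hat\theta_G-\theta_G)+o_p(1).$$

The space $\hat V$ belongs, with probability tending to one, to a bounded number of deterministic sequences of admissible subspaces. For each sequence, Lemma 4 shows that the corresponding right side equals $\mathbb G_n\phi^V+o_p(1)$, uniformly.

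The set $\mathcal K$ is covered by finitely many closed intervals in $\mathcal T_0$. By Lemma 5, each process $\mathbb G_n\phi^V$ is tight on $\mathcal K$ and equals $\mathbb G_n\phi(\tau)+o_p(1)$ at each $\tau$. The difference of any two of these processes is tight and has vanishing marginals, so it tends to zero uniformly. Thus the random choice of $\hat V$ does not affect the limit, and the central limit theorem identifies it.

The interpolated matrix $\Sigma_V$ is the covariance of $\phi^V$. Consistency of $\hat\Sigma$ therefore follows from Lemmas 4 and 5.

For (iii), in both cases $\hat\theta(\tau)$ is asymptotically linear with the efficient influence function of Proposition 1(ii). Le Cam's third lemma gives regularity along the paths constructed there (van der Vaart, 1998, Lemma 25.23). ∎

**Proof of Theorem 2.** (i) For $h\in\mathcal H_0$,

$$E[\{\tau_k-I(U\le\tau_k)\}S_h\mid Z]=\int_0^{\tau_k}\dot u_h(\tau,Z)\,d\tau=f_{\tau_k}(Z)Z^Th(\tau_k).$$

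Since $h_G\in V$, it follows that

$$E(\varphi S_h)=B\Omega h_G=h_G=E(\phi S_h).$$

Every coordinate of $\phi$ has the form $S_h$ with $h\in\mathcal H_0$. Hence $\varphi-\phi$ is uncorrelated with $\phi$, which proves the identity.

(ii) We first verify (8). An element of $\mathcal H_0$ has a free intercept $h_0$ and a constant slope $h_1$. Thus

$$u_h=f_\tau(h_0+h_1EX)+h_1f_\tau(X-EX),$$

and the two terms are orthogonal in (2). Minimizing over $h_0$ gives $\|h\|^2=h_1^2\,\mathcal I\operatorname{var}X$. Formula (5) now yields the second variance in (8). The FAL oracle for the slope has influence function

$$\frac{(X-EX)\sum_k\psi_k(\theta_G)}{\operatorname{var}X\,\sum_kf_{\tau_k}},$$

which yields the first.

Now let the quantile function of $e$ have derivative $1/f_\tau$, where

$$f_\tau=\tau(1-\tau)(2+\sin j\tau)$$

and $j$ is a positive integer. The resulting density is positive and has a bounded derivative, so both our conditions and those of JBW hold. We have $f_\tau\le3/4$, and $\Lambda_{kk'}\ge a(1-b)$ for all levels in $[a,b]$. The FAL variance is therefore at least $a(1-b)/\operatorname{var}X$, whatever $K$ and the levels are. On the other hand, $\mathcal I\ge\int_a^b\dot f_\tau^2\,d\tau\to\infty$ as $j\to\infty$. Taking $j$ large makes the ratio of the variances at least $M$. ∎
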